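# Cubic Acceptance Tail Method: Root-Exponentially Rare Slow Steps for Regular Analytic Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ziggurat and the acceptance tail (AT) method call a slow routine with a probability $\delta$ that decreases roughly like $1/n$ in the table size $n$. We study exact generators, in real arithmetic, whose table entries are polynomials applied to one uniform random variable (rv). For the normal law, degree one forces $\delta\ge c/n$ and degree two forces $\delta\ge c/n^2$. We prove that degree three attains $\delta\le Ce^{-c\sqrt n}$ for every analytic density satisfying a regularity condition, which holds for the normal, gamma, beta, Student and lognormal laws. Over this class the exponent $\sqrt n$ is optimal among all generators that apply a bounded arithmetic program to one table entry. We also show that one stored table, of size polylogarithmic in $1/\delta$, serves all gamma distributions with shape at least one, using a bounded number of operations outside the slow routine.

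## 1. INTRODUCTION

A table method produces most of its values by a lookup and a few arithmetic operations, and leaves a small probability $\delta$ to a slower routine. The principle appears in the composition method of Marsaglia and Bray and in the ziggurat of Marsaglia and Tsang. Shmerling's AT method, a relative of the acceptance-complement method of Kronmal and Peterson, uses $n$ rectangles. For monotone densities with bounded derivative and power or lighter tails, his estimate of $\delta$ has order $(\log n)/n$. He also notes that stored tables cannot be used for the gamma family, where the table depends on the shape parameter.

How small can $\delta$ be if the fast step must stay this short? Overlapping triangles (Kabal) and piecewise polynomial inversion of fixed degree (Hörmann and Leydold; Giles and Sheridan-Methven) approximate the target better than rectangles do. However, in all the earlier methods with bounded arithmetic that we know of, the error decreases like a fixed power of $n$.

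We show that three multiplications and three additions remove this limitation. For the regular densities defined in Section 3, a table of $O(\log^2(1/\delta))$ cubics is enough. The cubics do not approximate the quantile function. Many of them have the same range, and only their mixture resembles the target. The construction rests on the fact that the derivative of the inverse of a monotone cubic is a Riesz potential.

Section 2 describes the method and shows that both degree three and overlapping ranges are needed. Section 3 contains the main result, Theorem 2. It also shows that cubics can replace polynomials of any higher degree, for every density, and it treats positive analytic densities on a box. Section 4 proves the matching lower bound, and Section 5 constructs the gamma generator.

Throughout, real numbers are stored and operated on exactly, and independent uniform rv's are available. The letters $c,C$ denote positive constants that do not depend on the table size or the accuracy.

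## 2. DESCRIPTION OF THE POLYNOMIAL AT METHOD

Let $f$ be the probability density function (pdf) of the target rv $X$, and let $U$ be uniform on $(0,1)$. A *unit of degree $D$* is a pair $(w,P)$, where $w>0$ and $P$ is a nonconstant real polynomial of degree at most $D$. Its density is $w$ times the pdf of $P(U)$.

A *table* for $f$ is a list of units $(w_i,P_i)$, $1\le i\le n$, whose densities have a sum $g\le f$ almost everywhere. Put $\delta=1-\sum w_i$. The *tail rv* $G$ has pdf $(f-g)/\delta$. It accounts for the far tails of $f$ and for the thin gap between $g$ and $f$ elsewhere. A value of $X$ is generated in three steps.

1. Select $i\in\{0,\dots,n\}$ with probabilities $\delta,w_1,\dots,w_n$.
2. If $i\ge1$, generate $U$ and return $P_i(U)$.
3. If $i=0$, generate and return $G$.

The output has pdf $g+(f-g)=f$. With Walker's alias method, step 1 takes one uniform integer, one uniform rv and one comparison.

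Let $\delta_D(n)$ be the infimum of $\delta$ over tables for $f$ with at most $n$ units of degree $D$. The immediately accepted part of a ziggurat layer or an AT rectangle is a unit of degree one.

**Theorem 1.** (a) If $f$ is twice differentiable with $f''\le-a<0$ on some interval, then $\delta_1(n)\ge c/n$ and $\delta_2(n)\ge c/n^2$.

(b) Let $f$ be the normal pdf. A table of $n$ monotone units of degree $D$ whose ranges have disjoint interiors has $\delta\ge c_Dn^{-D}$.

**Proof.** (a) For a quadratic $P$, remove the points $P(0)$, $P(1)$ and the critical value $v$. On each remaining interval the pdf of $P(U)$ is a nonnegative multiple of $|x-v|^{-1/2}$, so it is convex. For a linear $P$ it is piecewise constant. Thus the given interval splits into at most $3n+1$ pieces on which $f-g\ge0$ and $(f-g)''\le-a$. A piece of length $\ell$ contributes at least $a\ell^3/12$ to $\delta$. Summing gives $\delta\ge c/n^2$.

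For degree one, take a subinterval on which $|f'|\ge a'>0$. It splits into at most $2n+1$ pieces on which $g$ is constant, and each contributes at least $a'\ell^2/2$.

(b) Let $F$ be the normal distribution function. Since $F^{-1}$ is not a polynomial, there is a compact interval $K$ such that its derivative of order $D+1$ has no zero on $F(K)$. The ends of the ranges cut $K$ into at most $2n+1$ pieces. Consider a piece $[x_0,x_0+\ell]$, and let $\eta$ be the integral of $f-g$ over it.

If the piece lies in no range, then $\eta\ge c\ell$. Otherwise put $v(x)=F(x_0)+\int_{x_0}^xg$. Then $x$ is a polynomial of degree at most $D$ in $v(x)$, and $0\le F(x)-v(x)\le\eta$. This polynomial approximates $F^{-1}$ within $C\eta$ on an interval of length at least $c\ell-\eta$. Either $\eta\ge c\ell/2$, or a finite difference of order $D+1$ gives $\eta\ge c_D\ell^{D+1}$. Summing over the pieces proves the claim. Q.E.D.

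## 3. THE CUBIC VERSION OF THE METHOD

For $z=\xi+iy$ with $y\ge0$, put $s=(y/2)^{1/3}$ and
$$Q_z(t)=\xi+t^3+3s^2t,\qquad k_z=(Q_z^{-1})'.$$
The cubic $Q_z$ is an increasing bijection of the real line, and its complex critical values are $z$ and $\bar z$. We call $k_z$ a *kernel*. For real $z$ we have $k_z(x)=|x-z|^{-2/3}/3$.

A positive multiple of $k_z$, restricted to an interval $[Q_z(t_0),Q_z(t_1)]$, is the density of a cubic unit with $P(u)=Q_z(t_0+(t_1-t_0)u)$. Up to positive factors, the family of kernels is invariant under translations and dilations. Our task is therefore to approximate $f$ locally by positive combinations of kernels.

We write
$$R\nu(x)=\int_{-\infty}^{\infty}|x-t|^{-2/3}\nu(t)\,dt$$
for the Riesz potential of $\nu$. Let $\chi_\ell(t)=(2\pi)^{-1}(\ell^2-t^2)^{-1/6}$ for $|t|<\ell$, and $\chi_\ell(t)=0$ otherwise.

The first lemma collects consequences of classical formulas. Part (a) is an instance of the extension of Caffarelli and Silvestre, and part (b) goes back to Pólya and Szegő.

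**Lemma 1.** (a) For $y>0$ we have $k_z=c_0\,y^{2/3}R\big[\,|\cdot-z|^{-5/3}\big]$, where $c_0>0$ is absolute.

(b) $R\chi_\ell=1$ on $(-\ell,\ell)$. For each $j\ge1$ there is a real polynomial $q_j$ with $|q_j|\le2(j+1)$ on the complex unit disc and $R[q_j\chi_1](x)=x^j$ on $(-1,1)$.

(c) Let $\sigma$ be the probability measure on $(-1,1)$ with density proportional to $(1-\tau^2)^{1/3}$. There are real polynomials $Z_j$, with $Z_0=1$ and $|Z_j|\le2j+1$ on $[-1,1]$, such that
$$\int(1-2\tau x+x^2)^{-5/6}Z_j(\tau)\,d\sigma(\tau)=x^j,\qquad -1<x<1 .$$

**Proof.** (a) Take $\xi=0$. The kernel belongs to $L^2$. By Airy's integral (Watson, §6.4), its Fourier transform is
$$\int_{-\infty}^\infty e^{i\omega(t^3+3s^2t)}dt=\frac{2s}{\sqrt3}K_{1/3}(y|\omega|).$$
By Basset's integral (Watson, §6.16), the transform of the integrable function $(x^2+y^2)^{-5/6}$ is a constant times $(|\omega|/y)^{1/3}K_{1/3}(y|\omega|)$. The transform of $|x|^{-2/3}\in L^1+L^2$ is a constant times $|\omega|^{-1/3}$. The convolution theorem gives the identity almost everywhere. Both sides are continuous, so it holds everywhere, and $c_0>0$ because $k_z>0$.

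(b) Let $x,b\in(-1,1)$ and $a=(x-b)/(1-bx)$. Substituting $t=(x+u)/(1+xu)$ gives
$$\int_{-1}^1\frac{|x-t|^{-2/3}(1-t^2)^{-1/6}}{1-bt}\,dt=\frac{(1-x^2)^{1/6}}{1-bx}\int_{-1}^1\frac{|u|^{-2/3}(1-u^2)^{-1/6}}{1+au}\,du .$$
Taking the even part and putting $v=u^2$ turns the last integral into Euler's integral
$$\int_0^1v^{-5/6}(1-v)^{-1/6}(1-a^2v)^{-1}dv=2\pi(1-a^2)^{-1/6}.$$
Since $1-a^2=(1-x^2)(1-b^2)/(1-bx)^2$, we obtain
$$R\Big[\frac{(1-b^2)^{1/6}}{1-bt}\,\chi_1(t)\Big](x)=(1-bx)^{-2/3}. \tag{1}$$
The case $b=0$ and a dilation give the first assertion.

Now compare coefficients of $b^j$ in (1). The absolute values of the coefficients of $(1-b^2)^{1/6}$ sum to 2. Hence the coefficient of the fraction on the left is a polynomial in $t$ bounded by 2 on the unit disc. On the right the coefficient is $\gamma_jx^j$, where
$$\gamma_j=\prod_{i=1}^j\frac{i-1/3}{i}\ge\prod_{i=1}^j\frac{i}{i+1}=\frac1{j+1}.$$
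Dividing by $\gamma_j$ gives $q_j$.

(c) Let $C_j$ be the Gegenbauer polynomials of index $5/6$ (Szegő, §§4.7, 7.33). They are orthogonal for $\sigma$, satisfy $|C_j|\le C_j(1)$ on $[-1,1]$, and obey
$$(1-2\tau x+x^2)^{-5/6}=\sum_jC_j(\tau)x^j,\qquad \int C_j^2\,d\sigma=\frac{C_j(1)}{1+6j/5}.$$
Take $Z_j=(1+6j/5)\,C_j/C_j(1)$. Q.E.D.

The next lemma is the main step. It writes every analytic function near 1 as a *positive* mixture of kernels whose singularities stay away from the origin. The proof uses inversion in a circle, in the manner of M. Riesz's sweeping of measures.

**Lemma 2.** There is an absolute constant $r\in(0,1/4)$ with the following property. If $h(x)=1+\sum_{j\ge1}h_jx^j$ has real coefficients and $\sum_{j\ge1}(j+1)|h_j|\le1/8$, then
$$h(x)=\int k_z(x)\,d\mu(z),\qquad -r<x<r,$$
for a positive measure $\mu$ on $\{z:\operatorname{Im}z\ge0,\ |z|\ge r\}$.

**Proof.** Put $q=\sum_{j\ge1}h_jq_j$, so that $|q|\le1/4$ on the unit disc, and define
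$$\nu=q\chi_1+\sum_{i\ge0}2^{-i-1}\chi_{2^i}.$$
By Lemma 1(b), $R\nu=h$ on $(-1,1)$. The term $q\chi_1$ cancels at most half of the term $i=0$. Keeping only the index with $2^{i-1}<1+|t|\le2^i$, we get
$$\nu(t)\ge c_1(1+|t|)^{-4/3}\quad\text{for all real }t, \tag{2}$$
where $c_1>0$ is absolute.

On $(-1,1)$ we can write $\nu(t)=\sum a_jt^j$. This series converges in the unit disc, and its sum is bounded by 1 for $|t|\le1/2$. Hence $a_0\ge c_1$ and $|a_j|\le2^j$. For a small enough absolute $r$, the function
$$W(\tau)=\sum_{j\ge0}a_jr^jZ_j(\tau)$$
is therefore positive on $[-1,1]$. Let $z(\tau)=r(\tau+i\sqrt{1-\tau^2})$ and
$$\nu_1(t)=r^{5/3}\int|t-z(\tau)|^{-5/3}\,W(\tau)\,d\sigma(\tau).$$
By Lemma 1(c), $\nu_1=\nu$ on $(-r,r)$. For real $t\ne0$ and $|z|=r$ we have $|t-z|=(|t|/r)\,|r^2/t-z|$, so
$$\nu_1(t)=(r/|t|)^{5/3}\,\nu(r^2/t),\qquad |t|>r. \tag{3}$$

We claim that $\nu_1\le\nu$ for $|t|>r$, provided that $r$ is small. The ratio $|\nu'|/\nu$ has an absolute bound on $[-1/4,1/4]$. So there is an absolute $r_0\le1/4$ such that $|t|^{5/6}\nu(t)$ increases with $|t|$, on each side of 0, up to $|t|=r_0$. Take $r<r_0$.

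For $r<|t|\le r_0$, comparing this function at $t$ and at $r^2/t$ gives the claim by (3). For $|t|>r_0$, (3) gives $\nu_1(t)\le(r/|t|)^{5/3}$. This is below the right side of (2) once $r$ is less than an absolute constant.

Now write $h=R\nu_1+R(\nu-\nu_1)$. By Lemma 1(a) and Tonelli's theorem, the first term is a positive mixture of the kernels $k_{z(\tau)}$. The second equals $3\int_{|t|>r}k_t\,(\nu-\nu_1)(t)\,dt$, a positive mixture of kernels with real index. Q.E.D.

We pass to finite mixtures by matching coefficients, as Ghosal and van der Vaart did for mixtures of normal densities. We use the theorem of Carathéodory and Richter: the mean of an integrable random vector in $\mathbb R^{m-1}$ is a convex combination of at most $m$ of its values. Put $\lambda=r/512$.

**Lemma 3.** Let $h$ be analytic in the disc $|\zeta-x_0|<\rho$ and real on its real diameter, with $h(x_0)>0$ and $|h|\le6h(x_0)$. For every $m\ge1$ there is a positive combination $g$ of at most $m$ kernels such that, for $|x-x_0|\le\lambda\rho$,
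$$|g(x)-h(x)|\le24\,h(x_0)\Big(\frac{|x-x_0|}{2\lambda\rho}\Big)^m,\qquad |h(x)-h(x_0)|\le\frac{h(x_0)}8 . \tag{4}$$

**Proof.** Normalize so that $x_0=0$, $h(0)=1$ and $\rho=128$. The Taylor coefficients satisfy $|h_j|\le6\cdot128^{-j}$. This gives the hypothesis of Lemma 2 and the second inequality in (4).

If $|z|\ge r$, the disc $|\zeta|<r$ contains no critical value of $Q_z$. So $Q_z^{-1}$ extends to an injective analytic function there, and Koebe's distortion theorem gives
$$|k_z(\zeta)|\le12\,k_z(0),\qquad|\zeta|\le r/2. \tag{5}$$

By Lemma 2, $h$ is the mean of $k_z/k_z(0)$ under the probability measure $k_z(0)\,d\mu(z)$. By (5), the same holds for each Taylor coefficient. Apply the Carathéodory–Richter theorem to the coefficients of orders $1,\dots,m-1$. It yields a convex combination $g$ of at most $m$ functions $k_z/k_z(0)$ such that $g-h$ vanishes to order $m$ at 0.

Since $|g-h|\le24$ for $|\zeta|\le r/2$, Schwarz's lemma gives $|g(x)-h(x)|\le24(2|x|/r)^m$. This is the first inequality in (4). Q.E.D.

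Call an interval $J$ a *cell* for a function $f$ if $f$ agrees on $J$ with some $h$ as in Lemma 3, and $J\subset[x_0-\lambda\rho,x_0+\lambda\rho]$. On a cell, (4) gives $|g-f|\le2^{5-m}f$. Divide $g$ by $1+2^{5-m}$ and restrict it to $J$. For $0<\varepsilon<1/2$ we obtain at most $\log_2(1/\varepsilon)+7$ cubic units with range $J$ whose total density satisfies
$$(1-\varepsilon)f\le g\le f\quad\text{on }J. \tag{6}$$

To count cells, let $\rho_f(x)$ be the largest radius of an open disc about $x$ to which $\log f$ extends analytically with $|\log f-\log f(x)|\le1$. If there is no such disc, put $\rho_f(x)=0$.

We call $f$ **regular** if there is a constant $A$ such that, for every $L\ge1$, some compact interval $H$ satisfies
$$\rho_f>0\text{ on }H,\qquad \Pr(X\notin H)\le e^{-L},\qquad\int_H\frac{dx}{\rho_f(x)}\le AL .$$
Unimodality is not required. Bounding $(\log f)'$ shows that the following laws are regular, with constants depending on their parameters.

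| Law | Bound on $1/\rho_f(x)$ | $H$ |
|---|---|---|
| normal | $1+\lvert x\rvert$ | $[-\sqrt{2L},\sqrt{2L}]$ |
| gamma | $C(1+1/x)$ | $[e^{-CL},CL]$ |
| beta | $C/(x(1-x))$ | $[e^{-CL},1-e^{-CL}]$ |
| Student | $C/(1+\lvert x\rvert)$ | $[-e^{CL},e^{CL}]$ |
| lognormal | $C(1+\lvert\log x\rvert)/x$ | $[e^{-C\sqrt L},e^{C\sqrt L}]$ |

**Theorem 2.** (a) Let $\rho_f>0$ on a compact interval $H$, and let $0<\varepsilon<1/2$. There is a cubic table for $f$ with
$$n\le C\Big(1+\int_H\frac{dx}{\rho_f(x)}\Big)\log\frac1\varepsilon,\qquad\delta\le\varepsilon+\Pr(X\notin H),$$
where $C$ is absolute.

(b) If $f$ is regular, then $\delta_3(n)\le Ce^{-c\sqrt n}$.

(c) Let $f$ be supported on a compact interval and positive on it. If $f$ is analytic on the closed interval, then $\delta_3(n)\le Ce^{-cn}$. If it has $s\ge1$ continuous derivatives there, then $\delta_3(n)\le Cn^{-s}$.

The constants in (b) and (c) depend on $f$, and in the last bound also on $s$.

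**Proof.** (a) Starting at the left end of $H$, put $x_{i+1}=x_i+\lambda\rho_f(x_i)$, and stop at the right end. Each resulting interval is a cell.

On $[x_i,x_{i+1}]$ we have $\rho_f(x)\le2\rho_f(x_i)$. Indeed, suppose that this fails at $x$. Then $|x-x_i|\le\rho_f(x)/4$, and Schwarz's lemma gives $|\log f(\zeta)-\log f(x)|\le|\zeta-x|/\rho_f(x)$. On the disc of radius $\rho_f(x)/2$ about $x_i$, it follows that $|\log f-\log f(x_i)|\le3/4+1/4$. This contradicts the maximality of $\rho_f(x_i)$.

So every cell but the last contributes at least $\lambda/2$ to the integral. Apply (6) on each cell.

(b) Take $\varepsilon=e^{-L}$ in (a). Then $n\le CL^2$ and $\delta\le2e^{-L}$.

(c) In the analytic case finitely many cells cover the support, and (6) applies.

In the other case, cut the support into $N$ equal intervals. Let $h$ be the Taylor polynomial of $f$ of degree $s-1$ at the centre of one of them. It satisfies the hypothesis of Lemma 3 with a radius independent of $N$ and of the interval. For large $N$, (4) with $m=s$ gives $|g-f|\le CN^{-s}$ on that interval. Since $f$ is bounded below, multiplying all weights by $1-C'N^{-s}$ gives a table with at most $sN$ units and $\delta=O(N^{-s})$. Q.E.D.

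The tail rv adds little to the expected cost. On the $i$th cell in (a), $f-g$ is at most the constant $9\varepsilon f(x_i)/8$, and these constants enclose a total area $O(\varepsilon)$. Suppose that outside $H$ the pdf has a majorant of area $O(\varepsilon)$ from which we can sample. Generating $G$ by rejection then costs $O(\varepsilon)$ expected trials per value of $X$. Each trial evaluates $f$ once and evaluates $O(\log(1/\varepsilon))$ kernels by Cardano's formula.

The next theorem shows that degrees above three offer no comparable further gain, whatever the target.

**Theorem 3.** For every pdf $f$, all $n,D\ge1$ and $0<\varepsilon<1/2$,
$$\delta_3(N)\le\delta_D(n)+\varepsilon\qquad\text{whenever }N\ge CnD^2\log^2(D/\varepsilon),$$
where $C$ is absolute.

**Proof.** Let $P$ be nonconstant of degree at most $D$. It suffices to give the pdf of $P(U)$ a cubic table with $O(D^2\log^2(D/\varepsilon))$ units and $\delta\le\varepsilon$. Such tables can then be substituted for the units of any table of degree $D$.

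Let $\Delta(u)$ be the smaller of 1 and the distance from $u$ to the complex zeros of $P'$. The set $E=\{u\in[0,1]:\Delta(u)\ge\varepsilon/(4D)\}$ consists of at most $D$ intervals and has length at least $1-\varepsilon/2$. Summing over the zeros gives
$$\int_E\frac{du}{\Delta(u)}\le CD\log(D/\varepsilon).$$

Fix $u\in E$. On the disc $|\zeta-u|\le\Delta(u)/(4D)$, factoring $P'$ shows that
$$|P'(\zeta)/P'(u)-1|\le e^{1/4}-1<1/2 .$$
Thus $P$ is injective there, and its image contains the disc of radius $\rho=|P'(u)|\Delta(u)/(8D)$ about $P(u)$. On that disc $h=\pm(P^{-1})'$ satisfies the hypothesis of Lemma 3.

Now let $I$ be a subinterval of $E\cap[u,u+\lambda\Delta(u)/(12D)]$. The part of the law of $P(U)$ coming from $U\in I$ has density $h$ on $P(I)$, and $P(I)$ is a cell for it. Since $\Delta$ is 1-Lipschitz, $E$ splits into $O(D+D\int_Edu/\Delta)$ such intervals. Apply (6), with $\varepsilon/2$, to each part. The resulting units have total weight at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. Q.E.D.

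For a random vector, let a cubic unit return $(P_1(U_1),\dots,P_d(U_d))$, with cubics $P_i$ and independent uniform $U_i$.

**Theorem 4.** Let $f$ be supported on a compact box in $\mathbb R^d$, and be positive and analytic on the closed box. Then $\delta_3(n)\le C\exp(-cn^{1/d})$, with constants depending on $f$ and $d$.

**Proof.** Cut the support into finitely many small boxes and rescale each to $[-r/4,r/4]^d$. If they are small enough, then on each of them
$$f(x)/f(0)=1+\sum_{j\ne0}h_jx^j,\qquad\sum_{j\ne0}16^{|j|}|h_j|\le1,$$
where $j$ is a multi-index. So $f/f(0)$ is a convex combination of 1 and of functions $1\pm\prod_ia_i$. Here $a_i=(x_i/16)^{j_i}$, and the product runs over the $i$ with $j_i\ge1$.

The function $1\pm\prod a_i$ is the average of $\prod(1+\epsilon_ia_i)$ over all choices of signs with $\prod\epsilon_i=\pm1$. Lemma 2 applies to each factor and to the constant 1. Hence $f/f(0)$ is a mean of products $\prod_{i=1}^dk_{z_i}(x_i)/k_{z_i}(0)$ with all $|z_i|\ge r$.

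By the Carathéodory–Richter theorem, a convex combination of at most $m^d$ products matches all Taylor coefficients of total degree below $m$. By (5) and Schwarz's lemma on complex lines through 0, the error on the box is at most $2\cdot12^d2^{-m}$. Scale the weights down as in (6). Q.E.D.

## 4. OPTIMALITY OF THE RATE

We now allow a much more general fast step. Fix a program $T(a,u)$ that performs a bounded number of additions, subtractions, multiplications, divisions, root extractions and comparisons. Its inputs are a real vector $a$ and a vector $u$ of uniform rv's, both of fixed length. It either returns a number or gives up.

A *$T$-generator of size $n$* stores vectors $a_1,\dots,a_n$ and probabilities $w_i$ with $\sum w_i\le1$. With probability $w_i$ it runs $T(a_i,u)$. If no value is returned in this way, it calls an arbitrary slow routine. Let $\delta$ be the probability of that call. This model includes polynomial tables, mixtures of triangles and piecewise rational inversion of fixed degree.

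The proof below is an entropy argument of the kind introduced by Kolmogorov and Tikhomirov.

**Theorem 5.** There is a regular decreasing pdf $f$ on $[0,\infty)$, with bounded derivative, having the following property. For every $T$ there is a constant $C_T$ such that every exact $T$-generator of size $n$ for $f$ has $\delta\ge e^{-C_T\sqrt n}$.

**Proof.** We choose $f$ at random. Let $S(x)=\sin(\pi x)/(\pi x)$, let the $\xi_{M,k}$ be independent and uniform on $[0,1]$, and put
$$\psi(x)=c_2\sum_{M\ge1}e^{-8M}\sum_{k=1}^{M^2}\xi_{M,k}\,S(Mx-k).$$
Since $|S(\zeta)|\le e^{\pi|\operatorname{Im}\zeta|}$, the series converges uniformly for $|\operatorname{Im}\zeta|\le2$. Choose $c_2>0$ so that $|\psi|,|\psi'|,|\psi''|\le1/20$ for $|\operatorname{Im}\zeta|\le1$, whatever the $\xi_{M,k}$.

As $\psi(0)=0$, the function $F(x)=1-e^{-x}(1+\psi(x))$ is a distribution function on $[0,\infty)$. Its pdf $f=e^{-x}(1+\psi-\psi')$ is decreasing and has bounded derivative. It is regular because $\rho_f(x)\ge\min(x,1/2)$.

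Fix $M$ and let $x_k=k/M$ for $1\le k\le M^2$. Conditionally on all $\xi_{M',k}$ with $M'\ne M$, the values $F(x_k)$ are independent. Each is uniform on an interval of length at least $c_2e^{-9M}$. Thus for any fixed vector $v$,
$$\Pr\Big(\max_k|F(x_k)-v_k|\le2e^{-11M}\Big)\le(4e^{-2M}/c_2)^{M^2}. \tag{7}$$

Next fix $T$. The sets
$$A_a=\{(u,x):T(a,u)\text{ returns a value}\le x\}$$
form a semialgebraic family, so they have finite Vapnik–Chervonenkis dimension (Goldberg and Jerrum). By Dudley's theorem there is then a constant $V$ with the following property. For every probability measure and every $\eta\le1/2$, some $\eta^{-V}$ or fewer of these sets approximate all the others within $\eta$, in the measure of the symmetric difference.

Apply this with $\eta=e^{-12M}$, with $u$ uniform, and with $x$ uniform on the points $x_k$. Let
$$n_M=\big\lfloor M^2/(26(V+1))\big\rfloor .$$
For a generator of size $n_M$, let $F_*(x)$ be the probability that the fast step returns a value at most $x$. Replace each $A_{a_i}$ by its approximant, and round each $w_i$ down to a multiple of $\eta$. This changes each $F_*(x_k)$ by at most $(M^2+n_M)\eta$, which is at most $e^{-11M}$ for large $M$. The resulting vectors lie in a set that does not depend on $f$ and has at most
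$$(2\eta^{-V-1})^{n_M}\le e^{M^3/2}$$
elements.

An exact generator has $0\le F-F_*\le\delta$. By (7), the probability that $f$ admits one of size $n_M$ with $\delta\le e^{-11M}$ is at most $e^{M^3/2}(4e^{-2M}/c_2)^{M^2}$. This is summable in $M$, so almost surely no such generator exists for all large $M$. Smaller tables can be padded with zero weights, and the asserted bound follows for this $T$.

Finally, the real constants of a program can be moved into $a$. Only countably many programs then remain, so almost every $f$ works for all of them. Q.E.D.

For this $f$, Theorems 2 and 5 show that $\log(1/\delta_D(n))$ has exact order $\sqrt n$ for every fixed $D\ge3$.

## 5. GAMMA GENERATOR

Greaves and Devroye have recently given loop-free gamma generators that evaluate transcendental functions at each call. Here we show that one stored table serves every shape $\alpha\ge1$, with no transcendental function in the fast step. The shape may change from call to call.

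Evaluating a long polynomial in the parameter would take unbounded time. The next lemma replaces that evaluation by one random choice. Let $\omega_j=e^{2\pi ij/m}$ for $1\le j\le m$, and for $0\le\theta\le1/2$ put
$$p_j(\theta)=\frac{1-\theta^2}{3(1-2\theta\operatorname{Re}\omega_j+\theta^2)}\in[0,1].$$

**Lemma 4.** Let $v$ be analytic for $|\theta|\le2$ and real for real $\theta$, with $v(0)=0$ and $|v|\le1$. Then for $0\le\theta\le1/2$,
$$\Big|\frac3m\sum_{j=1}^mp_j(\theta)\operatorname{Re}v(\omega_j)-v(\theta)\Big|\le4(m+1)2^{-m}.$$

**Proof.** We have $3p_j(\theta)=\sum_{l\in\mathbb Z}\theta^{|l|}\omega_j^{-l}$. Also $v(\theta)=\sum_{k\ge1}v_k\theta^k$ with real coefficients $|v_k|\le2^{-k}$. Averaging over $j$ retains the terms $v_k\theta^{|l|}$ with $l\equiv k\pmod m$. Those with $l=k$ sum to $v(\theta)$. The others have $k+|l|\ge m$, so their total is at most $\sum_{N\ge m}2N2^{-N}=4(m+1)2^{-m}$. Q.E.D.

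**Theorem 6.** For every $L\ge2$ there are a table of $O(L^4\log L)$ real numbers and an algorithm that, given any $\alpha\ge1$, returns an exact gamma rv with shape $\alpha$. With probability at least $1-e^{-L}$, it uses at most one square root and a bounded number of arithmetic operations, comparisons, integer parts, lookups and uniform rv's. The bound depends on neither $L$ nor $\alpha$.

**Proof.** Put $\varepsilon=e^{-L}$. We obtain $\delta\le5\varepsilon$, and replacing $L$ by $L+2$ then proves the theorem.

We divide $[1,\infty)$ into blocks. Within a block, $\alpha$ is described by a parameter $\theta\in[0,1/2]$. The rv $X$ is an affine function of an rv $Y$ whose pdf is proportional to a function $u(y,\theta)$. Each block will have a compact interval $H$ and radii $\rho(y)$ with the following properties.

(i) $\Pr(Y\notin H)\le2\varepsilon$ throughout the block.

(ii) For $y\in H$, the function $\log u$ is analytic for $|\zeta-y|<\rho(y)$, $|\theta|\le2$, and is real for real arguments. In this region
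$$|\log u(\zeta,0)-\log u(y,0)|\le1,\qquad|\log u(\zeta,\theta)-\log u(\zeta,0)|\le1/30 .$$

(iii) $H$ is covered by $O(L)$ intervals $[y,y+\lambda\rho(y)]$ with $y\in H$.

Let $\kappa$ be a small absolute constant and $\phi(y)=y-1-\log y$. Chernoff's bound gives $\Pr(\alpha\phi(X/\alpha)>L)\le2\varepsilon$.

*Shapes below $4L^3/\kappa^2$.* For $\beta=(1+\kappa/(2L))^i$, $i=0,1,\dots$, form the block $\alpha=\beta(1+\kappa\theta/L)$. There are $O(L\log L)$ such blocks. Take $Y=X/\alpha$ and
$$u(y,\theta)=y^{-1}e^{-\alpha\phi(y)},\qquad H=\{y:\beta\phi(y)\le L\},\qquad\rho(y)=\frac{\kappa y}{\sqrt\beta+\beta|y-1|}.$$
Property (i) holds because $\alpha\ge\beta$.

Note that $\rho(y)\le\kappa y$ and $\beta y\le(\sqrt\beta+\beta|y-1|)^2$. For $|\zeta-y|<\rho(y)$ we have $|\phi'(\zeta)|\le2(|y-1|+\rho(y))/y$. It follows that $\beta|\phi(\zeta)-\phi(y)|\le4\kappa$ and $|\log(\zeta/y)|\le2\kappa$. Also $|\kappa\theta\beta\phi(\zeta)/L|\le4\kappa$. This proves (ii).

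The same two inequalities show that $\rho$ varies by at most a factor 2 on $[y,y+\lambda\rho(y)]$. Since $\phi(e^v)\ge\min(v^2,|v|)/3$, we have $|\log y|\le3L/\sqrt\beta$ on $H$. Therefore
$$\kappa\int_H\frac{dy}{\rho(y)}=\sqrt\beta\int_H\frac{dy}y+\beta\int_H|\phi'(y)|\,dy\le8L,$$
which gives (iii).

The block containing $\alpha$ is found with one comparison from an array indexed by $\lfloor2L\alpha/\kappa\rfloor$. This array has $O(L^4)$ entries.

*Shapes at least $4L^3/\kappa^2$.* These form a single block. Put $t=\alpha^{-1/2}=\kappa\theta L^{-3/2}$ and $Y=(X-\alpha)/\sqrt\alpha$, and take
$$u(y,\theta)=(1+ty)^{-1}e^{-\phi(1+ty)/t^2},\qquad H=[-2\sqrt L,2\sqrt L],\qquad\rho=\kappa/\sqrt L .$$
For $|\zeta|\le3\sqrt L$ and $|\theta|\le2$, the power series of $\phi$ shows that $\log u$ is analytic, including at $\theta=0$, and that
$$\log u(\zeta,\theta)=-\zeta^2/2+O(|t\zeta|+|t\zeta^3|)=-\zeta^2/2+O(\kappa).$$
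This gives (ii), and (iii) is immediate. Property (i) follows from $\alpha\phi(1\pm2t\sqrt L)=2L+O(\kappa)\ge L$.

*The tables of a block.* Define $h$ and $v$ by
$$h(\zeta,\theta)=\frac{u(\zeta,\theta)}{\int_Hu(y,\theta)\,dy}=h(\zeta,0)\,\big(1+v(\zeta,\theta)\big).$$
By (ii), $|v|\le1/10$. Put $f_0=h(\cdot,0)$ and
$$f_j=f_0\cdot\Big(1+\tfrac32\,v(\cdot,\omega_j)+\tfrac32\,v(\cdot,\bar\omega_j)\Big),\qquad1\le j\le m .$$
On $H$ these functions are real and positive. They integrate to 1 because $\int_Hh(y,\theta)\,dy=1$ for complex $\theta$ too.

On the discs in (ii) we have $|f_j(\zeta)|\le(1.3e/0.7)f_j(y)\le6f_j(y)$. So (iii) cuts $H$ into $O(L)$ cells for each $f_j$. By (6), each $f_j$ has a cubic table with $O(L^2)$ units and total density between $(1-\varepsilon)f_j$ and $f_j$.

Choose $m=O(L)$ with $4(m+1)2^{-m}\le\varepsilon$. Storing the $m+1$ tables of every block takes $O(L^4\log L)$ numbers.

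*Generation.*

1. Find the block of $\alpha$ and compute $\theta$.
2. With probability $3\varepsilon$, go to step 6.
3. Select $j$ uniformly in $1,\dots,m$. With probability $1-p_j(\theta)$, replace $j$ by 0.
4. Select an entry from the table of $f_j$ by the alias method. If it is the tail entry, go to step 6.
5. Apply the selected cubic to a uniform rv to get $Y$, and return the corresponding $X$.
6. Generate and return the tail rv $G$.

The average of $f_j(y)$ over the index produced in step 3 is
$$f_0(y)\Big(1+\frac3m\sum_{j=1}^mp_j(\theta)\operatorname{Re}v(y,\omega_j)\Big).$$
By Lemma 4, applied to $10v(y,\cdot)$, this lies between $(1-\varepsilon)h$ and $(1+\varepsilon)h$, where $h=h(y,\theta)$. The density $g$ of the values of $Y$ produced in step 5 therefore satisfies
$$(1-5\varepsilon)h\le g\le(1-3\varepsilon)(1+\varepsilon)h\le(1-2\varepsilon)h\quad\text{on }H .$$
By (i), the true pdf $f_Y$ lies between $(1-2\varepsilon)h$ and $h$ on $H$. Hence $g\le f_Y$ and $\delta=1-\int g\le5\varepsilon$. The output is exact when $G$ is the value of $X$ corresponding to a draw from the pdf $(f_Y-g)/\delta$. Q.E.D.

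Step 6 can be carried out by rejection, evaluating $f_Y$ and $g$. On $H$ use the majorant $5\varepsilon f_Y$, with any exact gamma generator. The pdf of $\log X$ is log-concave, and at the points corresponding to the ends of $H$ it is at most $\varepsilon$ times its maximum. Extending the two chords of its logarithm from the mode gives exponential majorants for the tails, each of area at most $\varepsilon/(1-\varepsilon)$. The expected number of trials per value of $X$ is therefore $O(\varepsilon)$.

## CONCLUDING REMARKS

1. Degree three is a threshold for polynomial tables. For the normal law, degrees one and two need a number of entries that is a power of $1/\delta$, while degree three needs $O(\log^2(1/\delta))$. By Theorem 3, any higher fixed degree saves at most a squared logarithmic factor.

2. The tables are shown to exist, but their setup time is not analysed. The constants are not optimized, rounding errors are not treated, and no implementation or timing is claimed. Unlike the rectangles of the original AT method, the units have unequal probabilities.

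3. Theorem 5 proves optimality over the class of regular densities, for generators that read one table entry. It does not decide whether $e^{-c\sqrt n}$ is optimal for the normal law alone. The table size in Theorem 6 is not claimed to be optimal.
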